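# Fisher Length and the Exact Cost of Learning Kolmogorov-Arnold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective exposure of an edge in a Kolmogorov-Arnold Network (KAN) decides which of its directions are Fisher-null. We show that exposure also fixes the statistical cost of the whole network, including the leading constant. The exposures of the edges leaving a node $v$ form the diagonal of a matrix density $M_v$. For a roughness penalty of order $m\ge2$, these densities define a *Fisher length* $V=\sum_v\int\operatorname{tr}M_v^{1/(2m)}$.

At every fixed depth, and all widths at least two, the full Fisher operator of almost every network has eigenvalues asymptotic to $(V/\pi j)^{2m}$. Under the smoothing-spline prior, the realized regret of the Bayes mixture equals the Fisher log-determinant to leading order. This gives the exact learning curve, which no learner improves on a set of positive prior mass. The same length determines the exact minimax constant on Sobolev balls of transversal networks, and the exact distortion of optimal end-to-end compression. The proofs assume neither a Laplace approximation nor identifiability.

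## I. Introduction

A complexity measure for a network should predict how hard the network is to learn. For a linear model with Gaussian prior and noise, the log-determinant of the prior-relative Fisher matrix does so exactly: it is the average regret of the Bayes mixture under log-loss. Tavory and Feder [1] use this quantity to score dictionaries in KANs [2]. They also show that the Fisher block of one hidden edge is a Gram matrix under an effective edge measure, and they identify its kernel.

Two questions remain for a multilayer KAN. First, the edge blocks interact, so it is unclear what exposure says about the spectrum of the full Fisher matrix. Second, the model is nonlinear and singular, and its effective dimension grows with the sample size. It is therefore unclear whether any Fisher quantity gives the regret. The spectral regret bound in [3] takes a Laplace approximation as a hypothesis.

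We answer both questions on fine grids. Let $H_v$ be the value of node $v$, and let $W_v$ list the derivatives of the prediction with respect to the edges leaving $v$. Define $M_v$ by
$$
M_v(z)\,dz=\mathbb E\big[W_vW_v^\top\,\mathbf 1\{H_v\in dz\}\big].
$$
For cubic splines with a curvature penalty, the Fisher length is
$$
V(\theta)=\sum_v\int\operatorname{tr}M_v(z)^{1/4}\,dz .
$$
If the data come from a network $\theta$ drawn from the prior, then after $N$ samples
$$
\text{regret}\sim\frac{V(\theta)}{\sqrt2}\,N^{1/4},
\qquad
\text{excess log-loss}\sim\frac{V(\theta)}{4\sqrt2}\,N^{-3/4}.
$$
These are the constants for one univariate function observed with unit information density on an interval of length $V(\theta)$. Depth, width and the task distribution enter the leading term only through this length.

**Contributions**

1. We determine the spectral asymptotics of the full Fisher operator from the node exposures (Theorem 2).
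2. We prove that the Fisher log-determinant equals the realized regret up to $O(N^{1/(2m)-c})$, uniformly over dictionaries and input distributions (Theorem 6). The exact regret and learning curve follow (Theorem 7).
3. We derive a prior-free minimax constant (Theorem 8) and a sharp compression law whose converse covers all architectures (Theorem 9).

**Outline.** Section II derives the spectrum. Section III connects it to regret. Section IV states the consequences for estimation and compression, which are proved in the appendices. Section V discusses related work and limitations.

## II. Fisher Spectrum of Multilayer KANs

### A. Networks, dictionaries and exposure

Fix widths $n_0,\dots,n_{L-1}\ge2$ and $n_L=1$, with consecutive layers fully connected. A *network* $\theta$ assigns to each edge the function
$$
\theta_e=\alpha_e\beta+g_e .
$$
The base atom $\beta$ is fixed, has bounded first and second derivatives, and satisfies $\beta'\ne0$ a.e. SiLU is an example. The function $g_e\in C^{1,1/4}(\mathbb R)$ vanishes outside a compact interval $\Omega$, the grid range. Each node beyond the inputs sums its incoming edges. Put
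$$
[\theta]=1+\sum_e\big(|\alpha_e|+\|g_e\|_{C^{1,1/4}}\big).
$$
We write $\theta_n\to\theta$ when the $\alpha_e$ converge and the $g_e$ converge in $C^1$.

The input $X\sim P_X$ lies in $[0,1]^{n_0}$. Let $f_\theta$ be the output divided by the known noise level $\sigma$. The samples are independent copies of $(X,Y)$ with
$$
Y=f_\theta(X)+Z,\qquad Z\sim\mathcal N(0,1)\text{ independent of }X .
$$
The norm of $L^2(P_X)$ is $\|\cdot\|_P$. Unless stated otherwise, constants $C,c>0$ depend only on the graph, $\Omega$, $\beta$, $\sigma$ and the order $m$ below.

Let $H_e(x)$ be the value entering edge $e$. Let $W_e(x)$ be the derivative of $f_\theta(x)$ with respect to the output of $e$. The derivative of $f_\theta$ in direction $\delta$ is
$$
J_\theta\delta(x)=\sum_eW_e(x)\,\delta_e(H_e(x)).
$$

Fix an integer $m\ge2$. Let $\mathcal H$ be the Hilbert space of networks with $g_e\in H_0^m(\Omega)$, normed by
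$$
\|\theta\|^2=\sum_e\Big(\alpha_e^2+\int_\Omega|g_e^{(m)}|^2\Big).
$$
Induction over layers bounds $H_e$ and $W_e$ by a polynomial in the $|\alpha_e|$ and $\|g_e\|_{C^1}$. In particular,
$$
|J_\theta\delta(x)|\le C[\theta]^C\|\delta\|.\tag{1}
$$
Let $\lambda_1(\theta)\ge\lambda_2(\theta)\ge\cdots$ be the eigenvalues of the Fisher form $\|J_\theta\delta\|_P^2$ on $\mathcal H$.

A *dictionary* is a closed subspace $\mathcal D\subseteq\mathcal H$. Its prior is the law of $\sum_j\xi_je_j$, where $(e_j)$ is an orthonormal basis of $\mathcal D$ and the $\xi_j$ are independent standard Gaussians. For $\mathcal D=\mathcal H$ this is the smoothing-spline prior [5] with clamped ends, denoted $\gamma$.

For a Hilbert-Schmidt operator $A$, write $\ell(A)=\frac12\log\det(I+A^*A)$. The complexity of [1], applied to the full network, is
$$
\mathcal C_N(\theta;\mathcal D)=\ell\big(\sqrt N\,J_\theta|_{\mathcal D}\big).
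$$

Let $\mathcal K_k\subset\mathcal H$ consist of the networks with $\alpha=0$ whose $g_e$ vanish at the $k+1$ equispaced points of $\Omega$. Its orthogonal complement $\mathcal D_k$ has dimension at most $Ck$. It consists of the base atoms and the splines of degree $2m-1$ on that grid that lie in $H_0^m(\Omega)$. Thus $\mathcal D_k$ is a fixed-basis KAN, and it is cubic when $m=2$.

Below, "node" means an input or hidden node. Let $H_v$ be the value of node $v$, and let $W_v$ be the vector of the $W_e$ over edges leaving $v$. The *node exposure* is the matrix-valued measure
$$
\nu_v(B)=\mathbb E\big[W_vW_v^\top\mathbf 1\{H_v\in B\}\big].
$$
Its diagonal entries are the effective edge measures of [1].

Call $\theta$ *transversal* if, for all nodes $u\ne v$, the gradients $\nabla H_u$ and $\nabla H_v$ are linearly independent $P_X$-a.e. If $P_X$ also has a density, then $\nu_v$ has a density $M_v$, as shown below. The *Fisher length* is
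$$
V(\theta)=\sum_v\int_\Omega\operatorname{tr}\big(M_v(z)^{1/(2m)}\big)\,dz .
$$
It is positive whenever some edge has positive exposure on $\Omega$.

### B. The spectral law

We first record a classical estimate [6].

**Lemma 1 (Small measures carry few eigenvalues).** Let $\mu$ be a finite measure on $\Omega$ and let $j\ge1$. On a subspace of $H_0^m(\Omega)$ of codimension at most $2mj$,
$$
\int g^2\,d\mu\le C\mu(\Omega)\,j^{-2m}\int|g^{(m)}|^2 .
$$

*Proof.* Choose at most $2j$ points that cut $\Omega$ into open intervals of length at most $|\Omega|/j$ and mass at most $\mu(\Omega)/j$. Require $g,\dots,g^{(m-1)}$ to vanish at these points. On each interval $B$, Taylor's formula gives $\sup_Bg^2\le|B|^{2m-1}\int_B|g^{(m)}|^2$. Multiply by $\mu(B)$ and sum. ∎

Apply the lemma to the law of each $H_e$, and set $a_N=N^{1/(2m)}$. For every $P_X$ and $\mathcal D$,
$$
\lambda_j(\theta)\le A_\theta\,j^{-2m},\qquad \mathcal C_N(\theta;\mathcal D)\le C[\theta]^Ca_N .\tag{2}
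$$
Here $A_\theta\le C[\theta]^C$, and $A_\theta$ stays bounded along convergent sequences of networks.

**Theorem 2 (Exposure determines the full spectrum).** Let $P_X$ have a density and let $\theta$ be transversal. Then
$$
(\pi j)^{2m}\lambda_j(\theta)\longrightarrow V(\theta)^{2m}.
$$
More generally, let $\theta_n\to\theta$ and $t_n\downarrow0$. Let $\lambda_{n,j}$ be the positive Fisher eigenvalues of $\theta_n$ on a closed subspace of $\mathcal H$ of codimension $o(t_n^{-1/(2m)})$. For every continuous, nonincreasing, integrable $\psi:(0,\infty)\to[0,\infty)$,
$$
t_n^{1/(2m)}\sum_j\psi\Big((t_n/\lambda_{n,j})^{1/(2m)}\Big)\longrightarrow\frac{V(\theta)}{\pi}\int_0^\infty\psi .\tag{3}
$$
The function $V$ is continuous on the set of transversal networks.

*Proof.* Discard the finitely many base-atom coordinates. Let $g_v$ be the vector of perturbations on the edges leaving $v$. The Fisher form is
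$$
Q_\theta(g)=\sum_v\int g_v^\top d\nu_v\,g_v+\sum_{u\ne v}\iint g_u(z)^\top d\nu_{uv}(z,z')\,g_v(z'),
$$
where $\nu_{uv}(B)=\mathbb E[W_uW_v^\top\mathbf 1\{(H_u,H_v)\in B\}]$.

*Step 1: the measures have densities and converge in total variation.* Let $\Phi=(H_u,H_v)$ and let $p$ be the input density. The open set on which $D\Phi$ has rank two carries $P_X$. Cover it by balls on which $\Phi$, completed by $n_0-2$ input coordinates, has derivative close to a fixed invertible matrix. Approximate $W_uW_v^\top p$ in $L^1$ by a finite sum of continuous functions, each compactly supported in one such ball.

The completed map is a diffeomorphism on each ball. The corresponding maps for $\theta_n$ converge in $C^1$, so they too are diffeomorphisms for large $n$. By change of variables, the image densities of each summand converge in $L^1$. Taking images and marginals contracts total variation, and the weights $W_e$ converge uniformly. Hence $\nu_{uv}$ and $\nu_v$ have densities, and the measures for $\theta_n$ converge to them in total variation.

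*Step 2: different nodes decouple.* Fix $\varepsilon>0$. Approximate each $M_v$ within $\varepsilon$ in $L^1(\Omega)$ by a positive semidefinite step function $M_v^\varepsilon$. Approximate the density of each $\nu_{uv}$ within $\varepsilon$ in $L^1(\Omega^2)$ by a finite sum of products of a function of $z$ and a function of $z'$. For large $n$,
$$
Q_{\theta_n}=Q^\varepsilon+F+E_n,\qquad Q^\varepsilon(g)=\sum_v\int g_v^\top M_v^\varepsilon g_v .
$$
The form $F$ is fixed and has finite rank. Since $2|g_u||g_v|\le|g_u|^2+|g_v|^2$, we have $|E_n(g)|\le\sum_e\int g_e^2\,d\mu_n$ for a measure $\mu_n$ of mass at most $C\varepsilon$.

Let $\#(t;Q)$ count the eigenvalues of $Q$ above $t$, and fix $\tau\in(0,1)$. By Lemma 1, $|F+E_n|\le\tau t\|g\|^2$ on a subspace of codimension
$$
r\le C\big(\varepsilon/(\tau t)\big)^{1/(2m)}+O_\varepsilon(1).
$$
The min-max principle gives
$$
\#((1+\tau)t;Q^\varepsilon)-r\le\#(t;Q_{\theta_n})\le\#((1-\tau)t;Q^\varepsilon)+r .\tag{4}
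$$

*Step 3: counting.* After finitely many linear constraints and a diagonalization on each step, $Q^\varepsilon$ is a direct sum of scalar forms $s\int_Bg^2$ on $H_0^m(B)$. Up to finitely many further constraints, each is the same form on mean-zero periodic functions. Its eigenvalues there are $s(|B|/2\pi i)^{2m}$ for $i\ge1$, each repeated twice. Therefore
$$
\#(t;Q^\varepsilon)=\frac{t^{-1/(2m)}}{\pi}\sum_v\int_\Omega\operatorname{tr}(M_v^\varepsilon)^{1/(2m)}+O_\varepsilon(1).
$$
For positive semidefinite matrices, Weyl's inequality gives
$$
|\operatorname{tr}M^{1/(2m)}-\operatorname{tr}\widetilde M^{1/(2m)}|\le C\|M-\widetilde M\|^{1/(2m)}.
$$
The integral is thus continuous in $L^1$, which with Step 1 proves the continuity of $V$.

In (4), let $n\to\infty$, then $\varepsilon\to0$, then $\tau\to0$. We obtain $t_n^{1/(2m)}\#(t_n;Q_{\theta_n})\to V(\theta)/\pi$, which contains the first claim. Passing to the stated subspaces does not change this limit.

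Replacing $t_n$ by $t_nx^{-2m}$ shows that the normalized count of the points $(t_n/\lambda_{n,j})^{1/(2m)}$ below $x$ tends to $V(\theta)x/\pi$. By (2), this count is bounded by a constant times $x$. Integration against $-d\psi(x)$ and dominated convergence give (3). ∎

**Proposition 3 (Transversality is typical).** Let $P_X$ have a density. For any fixed functions $g_e$, the network is transversal for Lebesgue-almost every $\alpha$. In particular, $\gamma$-almost every network is transversal.

*Proof.* Add the nodes one at a time, layer by layer. The input gradients are pairwise independent. Suppose the earlier nodes have pairwise independent gradients a.e., and consider the next node $v$.

Each parent value has a density, so $\beta'(H_e)\ne0$ a.e. on the edges $e$ entering $v$. For almost every $x$, the map
$$
(\alpha_e)_e\longmapsto\nabla H_v(x)=\sum_e\big(\alpha_e\beta'(H_e)+g_e'(H_e)\big)\nabla H_e
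$$
is therefore an affine surjection onto a space of dimension at least two. The preimage of the finitely many lines spanned by earlier gradients is null. Fubini's theorem completes the induction. ∎

Transversality cannot simply be dropped. Suppose two nodes of the last hidden layer coincide, and all other pairs are transversal. Their two outgoing edges act as one edge with twice the prior variance. Together they contribute $2^{1/(2m)}\int M_v^{1/(2m)}$ instead of $2\int M_v^{1/(2m)}$.

The off-diagonal exposures are also needed. By concavity, $\operatorname{tr}M^{1/(2m)}\le\sum_eM_{ee}^{1/(2m)}$, with equality only when $M$ is diagonal. Adding up edge blocks therefore overcounts in general, while adding up node blocks is asymptotically exact.

## III. Regret

### A. Linearity below a coarse grid

Once its edges are known on a coarse grid, a network is almost linear in what remains. Call $\sum_jc_j\xi_je_j$ a *dominated Gaussian* on a subspace if the $e_j$ are orthonormal in that subspace and $|c_j|\le1$.

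**Lemma 4 (Size of the fine part).** Let $k\ge m$ and $i\in\{0,1\}$.

1. For $\delta\in\mathcal K_k$, we have $\|\delta_e^{(i)}\|_\infty\le Ck^{i+1/2-m}\|\delta\|$ and $\|\delta_e\|_{L^2}\le Ck^{-m}\|\delta\|$.
2. A dominated Gaussian $\delta$ on $\mathcal H$ satisfies $\mathbb E\,[\delta]^p\le C_p$ for all $p\ge1$. On $\mathcal K_k$ it also satisfies
$$
\big(\mathbb E\|\delta_e^{(i)}\|_\infty^p\big)^{1/p}\le C_p\,k^{i+1/2-m}\sqrt{\log k}.
$$

*Proof.* By Rolle's theorem, each of $\delta_e,\dots,\delta_e^{(m-1)}$ has a zero in every window of $m-1$ grid cells. Repeated integration within a window gives the supremum bounds. Squaring and summing the local bounds gives the $L^2$ bound.

The variance of a linear functional of a dominated Gaussian is at most the squared norm of that functional on the subspace. Thus part 1 bounds the pointwise variances. Since $m\ge2$, the increments of $\delta_e^{(i)}$ have variance at most $C|z-z'|$. Kolmogorov's continuity theorem gives the moments of $[\delta]$. Dudley's entropy bound and Gaussian concentration give the last claim. ∎

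**Lemma 5 (Linearization).** Let $[\theta],[\theta+\delta]\le A$, and let $\delta,\tilde\delta$ have no base-atom part. Put $D_\delta(x)=\sum_e|\delta_e(H_e(x))|$, with $H_e$ computed at $\theta$. At every input,
$$
|(J_{\theta+\delta}-J_\theta)\tilde\delta|\le CA^C\big(\|\delta\|_{C^1}^{1/4}D_{\tilde\delta}+\|\tilde\delta\|_{C^1}D_\delta\big),
$$
$$
|f_{\theta+\delta}-f_\theta-J_\theta\delta|\le CA^C\|\delta\|_{C^1}^{1/4}D_\delta .
$$

*Proof.* Mark quantities at $\theta+\delta$ with a plus sign. Since
$$
|\theta_e^+(H_e^+)-\theta_e(H_e)|\le CA|H_e^+-H_e|+|\delta_e(H_e)|,
$$
induction over layers gives $|H_e^+-H_e|\le CA^CD_\delta$.

The slopes $\theta_e'(H_e)$ therefore change by at most $CA^C\|\delta\|_{C^1}^{1/4}$. The same holds for the $W_e$, which are polynomials in the slopes. The first bound follows from
$$
W_e^+\tilde\delta_e(H_e^+)-W_e\tilde\delta_e(H_e)=(W_e^+-W_e)\tilde\delta_e(H_e)+W_e^+\big(\tilde\delta_e(H_e^+)-\tilde\delta_e(H_e)\big).
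$$
For the second, take $\tilde\delta=\delta$ and integrate along $\theta+s\delta$ for $0\le s\le1$. ∎

Now let $\bar\theta$ be a random network with all moments of $[\bar\theta]$ bounded. Let $\delta,\tilde\delta$ be dominated Gaussians on $\mathcal K_k$. The two lemmas and Hölder's inequality give
$$
\mathbb E\|f_{\bar\theta+\delta}-f_{\bar\theta}-J_{\bar\theta}\delta\|_\infty^2+\mathbb E\|(J_{\bar\theta+\delta}-J_{\bar\theta})\tilde\delta\|_\infty^2\le Ck^{4/5-2m}.\tag{5}
$$
This is smaller by a power of $k$ than $k^{1-2m}$, the variance scale of $\delta$. That margin lets us use a grid coarse enough to be cheap to describe.

### B. Fisher complexity is the regret

Draw $\theta$ from the prior on $\mathcal D$, and then draw $N$ samples. The realized cumulative log-loss regret of the Bayes mixture is
$$
\imath_N=\log\frac{p(Y^N\mid X^N,\theta)}{p(Y^N\mid X^N)} .
$$

**Theorem 6 (Regret equals Fisher complexity).** For every $P_X$, every dictionary $\mathcal D$ and every $N\ge2$,
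$$
\mathbb E\,\big|\imath_N-\mathcal C_N(\theta;\mathcal D)\big|\le C\,N^{1/(2m)-c}.
$$

The theorem needs no input density and no transversality. It covers pruned dictionaries. Since the error is measured in $L^1$, it compares the two quantities network by network.

We use two properties of $\ell$. By interlacing, restricting $A$ to a subspace of codimension $r$ lowers $\ell(A)$ by at most $\frac r2\log(1+\|A\|^2)$. Also,
$$
\big|\sqrt{\ell(A)}-\sqrt{\ell(B)}\big|\le\|A-B\|_{\rm HS}.\tag{6}
$$
Indeed, $s\mapsto\sqrt{\log(1+s^2)}$ is $1$-Lipschitz, and the singular values of $A$ and $B$ differ in $\ell^2$ by at most $\|A-B\|_{\rm HS}$.

*Proof of Theorem 6.* Take $k=\max\{m,\lceil N^{1/(2m+1/5)}\rceil\}$, so that $Nk^{4/5-2m}\le k$. Let $\mathcal S=\mathcal D\cap\mathcal K_k$. Split $\theta=\bar\theta+\delta$ into independent Gaussian parts on $\mathcal D\ominus\mathcal S$ and $\mathcal S$. The first space has dimension $r\le Ck$. All densities and mutual informations below are conditional on $X^N$, and we write $Y$ for $Y^N$.

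Define $A:\mathcal S\to\mathbb R^N$ by $A\delta=(J_{\bar\theta}\delta(X_i))_i$, and let $\bar f=(f_{\bar\theta}(X_i))_i$. By (5),
$$
Y=\bar f+A\delta+e+Z,\qquad\mathbb E|e|^2\le Ck .
$$
Let $q(\cdot\mid\bar\theta)$ be the density of $\mathcal N(\bar f,I+AA^*)$. Then
$$
\imath_N=\log\frac{p(Y\mid\bar\theta)}{p(Y)}-\log\frac{p(Y\mid\bar\theta)}{q(Y\mid\bar\theta)}+\log\frac{p(Y\mid\theta)}{q(Y\mid\bar\theta)} .\tag{7}
$$
Under its numerator, a log-likelihood ratio has a negative part of mean at most $1$. Its $L^1$ norm is thus at most its mean plus $2$.

*Step 1: the coarse part is cheap.* The first term of (7) has mean $\mathsf I(\bar\theta;Y)$. Round the $r$ coordinates of $\bar\theta$ to obtain $\theta^\circ$ with $\|\bar\theta-\theta^\circ\|\le1/N$ and entropy at most $Ck\log N$. Independence and (1) give
$$
\mathsf I(\bar\theta;Y)\le\mathsf I(\bar\theta;Y\mid\delta)\le Ck\log N+\tfrac N2\,\mathbb E\|f_\theta-f_{\theta^\circ+\delta}\|_P^2\le Ck\log N .
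$$

*Step 2: the fine mixture is almost Gaussian.* Both $p(\cdot\mid\bar\theta)$ and $q(\cdot\mid\bar\theta)$ are mixtures over $\delta$ of Gaussians with identity covariance. Corresponding components have means that differ by $e$. By convexity of relative entropy, the second logarithm in (7) has mean at most $\frac12\mathbb E|e|^2\le Ck$.

*Step 3: the last term is close to $\ell(A)$.* Put $B=(I+AA^*)^{-1}$ and $U=A\delta+Z$. The last term of (7) equals
$$
\ell(A)+\tfrac12\big(U^\top BU-|Z|^2\big)+e^\top BA\delta+e^\top BZ+\tfrac12e^\top Be .
$$
Condition on $(\bar\theta,X^N)$ and diagonalize $AA^*$, with eigenvalues $\kappa_i$. Then $U^\top BU-|Z|^2$ is a sum of independent centered terms with variances $4\kappa_i/(1+\kappa_i)$. Its variance is at most $8\ell(A)$. Likewise, the conditional mean of $|BA\delta|^2$ is $\sum_i\kappa_i/(1+\kappa_i)^2\le2\ell(A)$.

Let $\bar\ell=\ell(\sqrt NJ_{\bar\theta}|_{\mathcal S})$. Jensen's inequality gives $\mathbb E[\ell(A)\mid\bar\theta]\le\bar\ell$, and (2) gives $\mathbb E\bar\ell\le Ca_N$. The noise $Z$ is independent of $(e,B)$. By Cauchy-Schwarz, the last term of (7) differs from $\ell(A)$ by at most $C\sqrt{ka_N}$ in $L^1$.

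*Step 4: from the sample to the population.* Condition on $\bar\theta$. Let $\phi_i\in\mathcal S$ represent the functional $\delta\mapsto J_{\bar\theta}\delta(X_i)$. By Lemma 4,
$$
\|\phi_i\|^2\le s:=C[\bar\theta]^Ck^{1-2m}.
$$
Put $S_n=\sum_{i\le n}\phi_i\phi_i^*$ and $F=\mathbb E\phi_1\phi_1^*$. The determinant lemma gives
$$
2\ell(A)=\sum_{n=0}^{N-1}\log\big(1+\phi_{n+1}^*(I+S_n)^{-1}\phi_{n+1}\big).
$$
Use $\log(1+y)\ge y/(1+s)$ on $[0,s]$ and the operator convexity of the inverse:
$$
2\,\mathbb E[\ell(A)\mid\bar\theta]\ge\frac1{1+s}\sum_{n=0}^{N-1}\operatorname{tr}F(I+nF)^{-1}\ge\frac{2\bar\ell}{1+s}.
$$
The last inequality compares a decreasing sum with its integral.

Changing one input changes $\ell(A)$ by at most $s$. By the Efron-Stein inequality, its conditional variance is at most $Ns^2$. Hence
$$
\mathbb E|\ell(A)-\bar\ell|\le\mathbb E\big[s\bar\ell+s\sqrt N\big]\le C .
$$

*Step 5: from $\bar\theta$ to $\theta$.* Apply (5) with $\tilde\delta$ an independent copy of $\delta$. This gives
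$$
N\,\mathbb E\big\|(J_\theta-J_{\bar\theta})|_{\mathcal S}\big\|_{\rm HS}^2\le Ck .
$$
By (2) and (6), replacing $\bar\theta$ by $\theta$ in $\bar\ell$ costs at most $C\sqrt{ka_N}$ in $L^1$. Enlarging $\mathcal S$ to $\mathcal D$ costs at most $Ck\log N$.

The total error is $C(\sqrt{ka_N}+k\log N)$, which is at most $CN^{1/(2m)-c}$. ∎

### C. The learning curve

To compare grids, draw $\theta\sim\gamma$ and let $\theta^G$ be its component in $\mathcal D_G$. This is the spline KAN that interpolates the $g_e$ at the knots, and its law is the prior on $\mathcal D_G$. We allow $G=\infty$, with $\mathcal D_\infty=\mathcal H$.

Let the data come from $\theta^G$. A learner $Q$ maps $N$ samples to a conditional density. Its expected excess log-loss is
$$
\mathcal E_N^Q(\theta)=\mathbb E\Big[D_{\rm KL}\big(p(\cdot\mid X,\theta^G)\,\big\|\,Q(\cdot\mid X;X^N,Y^N)\big)\ \Big|\ \theta\Big].
$$

**Theorem 7 (Exact regret and learning curve).** Let $P_X$ have a density, and let $G=G_N$ satisfy $G/N^{1/(2m)}\to\infty$. Put $K_m=1/(2\sin\frac{\pi}{2m})$.

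1. In $L^1$, $\ N^{-1/(2m)}\,\imath_N\to K_mV(\theta)$.
2. For the Bayes predictor, $N^{1-1/(2m)}\,\mathcal E_N^{Q}(\theta)\to\frac{K_m}{2m}V(\theta)$ in $L^1(\gamma)$.
3. For every sequence of learners and every $\varepsilon>0$,
$$
\gamma\Big\{N^{1-1/(2m)}\,\mathcal E_N^Q(\theta)<\tfrac{K_m}{2m}V(\theta)-\varepsilon\Big\}\longrightarrow0 .
$$

*Proof.* By Lemma 4, $\theta^G\to\theta$ in probability, and
$$
N\big\|J_{\theta^G}|_{\mathcal K_G}\big\|_{\rm HS}^2\le C[\theta^G]^CNG^{1-2m}=o_{\mathbb P}(a_N).
$$
By (6), we may replace $\mathcal D_G$ by $\mathcal H$ in the complexity. Proposition 3 lets us apply (3) along almost surely convergent subsequences. Take $t_N=1/N$ and $\psi(x)=\frac12\log(1+x^{-2m})$, whose integral is $\pi K_m$. Then
$$
\mathcal C_N(\theta^G;\mathcal D_G)/a_N\to K_mV(\theta)
$$
in probability. The bound (2) gives uniform integrability, so Theorem 6 proves part 1.

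Now let $B=B_N$ be any event with $\gamma(B)\ge\varepsilon$. Keep the grid at $G_N$. Let $\mathsf I_B(n)$ be the mutual information after $n$ samples under the prior conditioned on $B$. The difference $\mathbb E[\imath_n\mid B]-\mathsf I_B(n)$ is the divergence between the conditioned and unconditioned mixtures, so it lies in $[0,\log(1/\varepsilon)]$. For fixed $\tau\in(0,\frac12)$, part 1 gives
$$
\mathsf I_B(n)=K_m\,n^{1/(2m)}\,\mathbb E[V\mid B]+o(a_N),\qquad n\in\{N,\lfloor(1\pm\tau)N\rfloor\}.
$$

The increment $\mathsf I_B(n+1)-\mathsf I_B(n)$ is the least average excess log-loss under the conditioned prior. It is nonincreasing in $n$, since a learner can discard a sample. At $n=N$ it therefore lies between the forward and backward difference quotients. Letting $\tau\to0$ after $N\to\infty$ yields
$$
\min_Q\mathbb E[\mathcal E_N^Q\mid B]=\Big(\tfrac{K_m}{2m}\,\mathbb E[V\mid B]+o(1)\Big)N^{1/(2m)-1}.\tag{8}
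$$

If the event in part 3 had mass bounded below along a subsequence, taking it as $B$ would contradict (8). This proves part 3.

For part 2, take $B$ to be the whole space. By (8), the difference between the two sides of part 2 has mean tending to zero. Its negative part tends to zero in probability by part 3, and is dominated by a multiple of the integrable function $V$. The difference therefore tends to zero in $L^1$. ∎

## IV. Consequences for Estimation and Compression

The same length governs a problem with no prior. For a network $\theta_0$ and a fixed radius $\rho>0$, let
$$
\Theta=\{\theta_0+h:\ h\in\mathcal H,\ \|h\|\le\rho\}.
$$

**Theorem 8 (Exact minimax constant).** Let $P_X$ have a bounded density. Suppose that, for every $\theta\in\Theta$, the node gradients are pairwise independent at every point of the input cube. Then
$$
\lim_{N\to\infty}N^{\frac{2m}{2m+1}}\inf_{\hat f}\sup_{\theta\in\Theta}\mathbb E\|\hat f-f_\theta\|_P^2
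=P_m\sup_{\theta\in\Theta}\big(\rho^2-\|\theta-\theta_0\|^2\big)^{\frac1{2m+1}}V(\theta)^{\frac{2m}{2m+1}},
$$
where $P_m=(2m+1)^{\frac1{2m+1}}\big(\frac{m}{\pi(m+1)}\big)^{\frac{2m}{2m+1}}$ is Pinsker's constant [8].

The gradient condition is open in $C^1$, so it holds on a ball of positive radius around any network that satisfies it. One example is a network whose edges are affine, with generic slopes, on the ranges they see. The radius does not shrink with $N$.

For a single layer, $V$ is constant and the supremum is attained at $\theta_0$. A deeper network can spend part of the smoothness budget on increasing its own exposure. The supremum expresses this tradeoff. Appendix A gives the proof.

We next ask how far a network can be compressed, with the error measured at its output. Put
$$
\Delta(\theta)=\frac2{2m-1}\Big(\frac{mV(\theta)}{\pi}\Big)^{2m}.
$$

**Theorem 9 (Exact end-to-end compression).** Let $P_X$ have a density, let $\theta\sim\gamma$, and let $R\to\infty$.

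1. For all sets $\mathcal F_R\subset L^2(P_X)$ of at most $e^R$ functions and all $\varepsilon>0$,
$$
\gamma\Big\{R^{2m-1}\min_{f\in\mathcal F_R}\|f_\theta-f\|_P^2<\Delta(\theta)-\varepsilon\Big\}\longrightarrow0 .
$$
2. There are such sets, consisting of KANs on the same graph, for which $R^{2m-1}\min_{f\in\mathcal F_R}\|f_\theta-f\|_P^2\to\Delta(\theta)$ in probability.

Part 1 applies to any combination of pruning, quantization and distillation whose output is stored in $R$ nats. Appendix B gives the proof.

## V. Discussion and Conclusion

### A. Conclusion

At fine scales, distinct nodes of a transversal KAN decouple in the Fisher form. Edges leaving the same node stay coupled through $M_v$. One integral of these matrices gives the leading constant of the spectrum, the regret, the learning curve, the minimax risk and the compression error.

The nonlinearity of the network matters through the value of $V(\theta)$. Its remaining effect is of lower order, because a coarse description of negligible cost suffices to linearize the rest.

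### B. Related Work

The effective edge measure and the complexity $\mathcal C_N$ come from [1], and the regret framework from [3]. Wang et al. [10] bound the spectrum of a single-layer KAN. For multilayer KANs with a curvature penalty $\lambda$, Bagrow [9] bounds the local degrees of freedom by a term of order $\lambda^{-1/4}$. Theorem 2 gives the exact population coefficient of that power. Its one-dimensional counting and its perturbation method follow Birman and Solomyak [6]. Treating interactions between components as compact perturbations goes back to work on additive models [7].

Clarke and Barron [4] compute regret for regular models of fixed dimension, and Watanabe [11] treats singular ones. Log-determinant regret is standard for Gaussian processes [12], where the model is linear. The inequalities of [13] bound mutual information by prior-averaged Fisher information. Theorem 6 concerns a nonlinear model of growing effective dimension, and uses the Fisher operator of the individual network.

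The earlier results we know for nonparametric compositional models give rates. They include nested additive regression [14], deep Gaussian process priors [15], and two-layer spline KANs up to a logarithmic factor [16]. Exact constants are known for univariate regression [8], [18] and additive models [17]. We know of no earlier exact constant for multilayer KANs. Identifiability of deep KANs is stated as a conjecture in [24], and our proofs do not need it.

The lower bound in Appendix A follows the van Trees route to Pinsker's theorem [21], [22]. The linear Gaussian counterpart of Theorem 9 is due to Luschgy and Pagès [19]. Dereich [20] encoded a coarse path first in order to reduce the coding of diffusions to a Gaussian problem. Our coarse grid plays a similar role.

### C. Limitations and Open Questions

The graph is fixed, the noise is Gaussian, and the error terms may grow quickly with depth. The estimators and codes are not claimed to be computationally efficient. The complexity is evaluated at the data-generating network, and we do not prove that a fitted network estimates it. The Fisher length also depends on the penalty, and changes when a hidden node is rescaled.

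Theorem 8 excludes balls that contain degenerate networks, such as those with duplicated nodes. We do not know the constant there. The case $m=1$ is also not covered. Its random edges are not differentiable, so downstream transmission is undefined and a different theory is needed.

## Appendix A: Exact minimax risk

*Proof of Theorem 8.* Constants here may depend on $\Theta$ and $P_X$. The set $\Theta$ is compact for our convergence of networks, and $[\theta]$ is bounded on it. The node gradients are thus equicontinuous and bounded away from zero. On each cube of a fixed fine partition, some partial derivative of $H_v$ is bounded away from zero. Hence the densities of the $H_v$ are bounded uniformly on $\Theta$.

Put $b=N^{1/(2m+1)}$ and $k=\lceil b^{1-1/(16m)}\rceil$. For $\delta\in\mathcal K_k$, Lemma 4 gives $\|D_\delta\|_P\le Ck^{-m}\|\delta\|$. By Lemma 5, uniformly over $\theta\in\Theta$ and bounded $\delta\in\mathcal K_k$,
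$$
\|f_{\theta+\delta}-f_\theta-J_\theta\delta\|_P+\big\|(J_{\theta+\delta}-J_\theta)|_{\mathcal K_k}\big\|_{\rm op}\le Ck^{-m-1/8}=o(b^{-m}).\tag{9}
$$

For $t>0$, set $\mu=tb^{-m}$. To Fisher eigenvalues $\lambda_j$ attach the weights $w_j=(1-\mu/\sqrt{\lambda_j})_+$. By (3),
$$
\frac1b\sum_jw_j^q\longrightarrow\frac{V}{\pi}\,t^{-1/m}\int_0^1(1-x^m)^q\,dx,\qquad q=1,2.\tag{10}
$$
This holds for the eigenvalues on $\mathcal H$ and on $\mathcal K_k$. By compactness, it is uniform over $\Theta$ and over compact ranges of $t$. Define
$$
\Psi(r^2,V)=\inf_{t>0}\Big\{t^2r^2+\frac{V}{\pi}\,t^{-1/m}\int_0^1(1-x^m)^2\,dx\Big\}=P_m\,r^{\frac2{2m+1}}V^{\frac{2m}{2m+1}} .
$$

*Upper bound.* Write $\theta=\theta_0+\bar h+\delta$ with $\bar h\in\mathcal D_k$ and $\delta\in\mathcal K_k$. Round orthonormal coordinates of $\bar h$ toward zero to obtain $h^\circ$ with $\|\bar h-h^\circ\|\le1/N$. There are $M\le e^{Ck\log N}$ possible values. Put $\theta^\circ=\theta_0+h^\circ\in\Theta$ and $r^2=\rho^2-\|h^\circ\|^2$. Then $\|\delta\|\le r$, and
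$$
\|f_\theta-f_{\theta^\circ}-J_{\theta^\circ}\delta\|_P=o(b^{-m}),\qquad\|f_\theta-f_{\theta^\circ}\|_\infty=o(1).
$$

Reserve $n=\lceil N/\log N\rceil$ samples and fix $\varepsilon>0$. For each possible $\theta^\circ$, choose the $t$ that attains $\Psi(r^2+\varepsilon,V(\theta^\circ)+\varepsilon)$. These values of $t$ lie in a compact range. Let $\varphi_j\in L^2(P_X)$ be the left singular functions of $J_{\theta^\circ}$, and define
$$
\hat f_{\theta^\circ}=f_{\theta^\circ}+\sum_jw_jz_j\varphi_j,\qquad
z_j=\frac1{N-n}\sum_{i\le N-n}\big(Y_i-f_{\theta^\circ}(X_i)\big)\varphi_j(X_i).
$$

For the correct $\theta^\circ$, each $z_j$ is unbiased for $\langle f_\theta-f_{\theta^\circ},\varphi_j\rangle$ and has variance at most $(1+o(1))/N$. Since $(1-w_j)\sqrt{\lambda_j}\le\mu$, the bias has norm at most $\mu r+o(b^{-m})$. By (10), this candidate has risk at most
$$
b^{-2m}\big(\Psi(r^2+\varepsilon,V(\theta^\circ)+\varepsilon)+o(1)\big).
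$$

Clip all candidates at $\sup_\Theta\|f_\theta\|_\infty$, and select one by least squares on the reserved samples. If a candidate has squared error $d$, its excess loss has mean $d$ and satisfies Bernstein's condition with variance $Cd$. A union bound shows that, with probability at least $1-2e^{-u}$, every candidate's empirical excess loss is within $\varepsilon d+C_\varepsilon(\log M+u)/n$ of its mean.

Selection therefore costs a factor $1+O(\varepsilon)$ and an additive term $O_\varepsilon(\log M/n)=o(b^{-2m})$. Let $\varepsilon\to0$.

*Lower bound.* Fix $\theta=\theta_0+h$ with $r^2=\rho^2-\|h\|^2>0$ and $V(\theta)>0$. Let $\bar h$ be the projection of $h$ on $\mathcal D_k$, and put $\bar\theta=\theta_0+\bar h$. Then $\bar\theta\to\theta$. Also $\bar\theta+\delta\in\Theta$ whenever $\delta\in\mathcal K_k$ and $\|\delta\|\le r$.

Let $J_{\bar\theta}e_j=\sqrt{\lambda_j}\varphi_j$ be the singular system on $\mathcal K_k$. Let the $\zeta_j$ be independent, with a common smooth, compactly supported density of second moment $1$ and Fisher information at most $1+\varepsilon$. Draw
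$$
\delta=\sum_{j:\,w_j>0}\frac{\tau_je_j}{\sqrt{\lambda_j}},\qquad\tau_j=s_j\zeta_j,\qquad s_j^2=\frac{w_j}{N(1-w_j)} .
$$
Then
$$
\|\delta\|^2=\frac1{t^2b}\sum_jw_j(1-w_j)\zeta_j^2 .
$$
By (10), we can choose $t$ so that its mean tends to $(1-\varepsilon)r^2$. The sum has $O(b)$ bounded terms, so $\|\delta\|$ is bounded. By Hoeffding's inequality, it exceeds $r$ with probability $e^{-\Omega(b)}$. Estimators may be clipped, so this event contributes $o(b^{-2m})$ to the Bayes risk.

Given an estimator $\hat f$, put $\hat\tau_j=\langle\hat f-f_{\bar\theta},\varphi_j\rangle$. By (9),
$$
\|\hat f-f_{\bar\theta+\delta}\|_P\ge\Big(\sum_{j:\,w_j>0}(\hat\tau_j-\tau_j)^2\Big)^{1/2}-o(b^{-m}).
$$
The sample information about $\tau_j$ is $N\|J_{\bar\theta+\delta}e_j\|_P^2/\lambda_j$. By (9) and $\sqrt{\lambda_j}>\mu$, this is $N(1+o(1))$ uniformly.

The van Trees inequality [22] bounds Bayes squared error below by the reciprocal of the average sample information plus the prior information. Applied conditionally on the other coordinates, it gives, for large $N$,
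$$
\mathbb E(\hat\tau_j-\tau_j)^2\ge\frac1{(1+\varepsilon)(N+s_j^{-2})}=\frac{w_j}{(1+\varepsilon)N}.
$$
Finally, $\sum_jw_j=\sum_jw_j^2+\sum_jw_j(1-w_j)$. By (10) and the choice of $t$, this is at least $b\big((1-\varepsilon)\Psi(r^2,V(\theta))-o(1)\big)$. Since $b/N=b^{-2m}$, letting $\varepsilon\to0$ and taking the supremum over $\theta$ completes the proof. ∎

## Appendix B: Exact compression error

*Proof of Theorem 9.* Put $\eta=1/(16m)$ and $k=\lceil R^{1-\eta}\rceil$. Split $\theta=\bar\theta+\delta$ along $\mathcal D_k\oplus\mathcal K_k$, and round $\bar\theta$ to $\theta^\circ$ within $R^{-m}$ in $\mathcal H$. Outside an event of vanishing probability, $\theta^\circ$ takes at most $e^{Ck\log R}$ values. By (1) and (5),
$$
\|f_\theta-f_{\theta^\circ}-J_{\theta^\circ}\delta\|_P^2=o_{\mathbb P}(R^{1-2m}).\tag{11}
$$

Given $\theta^\circ$, take the singular system $J_{\theta^\circ}e_j=\sqrt{\lambda_j}\varphi_j$ on $\mathcal K_k$. The coordinates $\tau_j$ of $J_{\theta^\circ}\delta$ are independent $\mathcal N(0,\lambda_j)$ variables. Define
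$$
\mathsf R(t)=\tfrac12\sum_j\log_+(\lambda_j/t),\qquad\mathsf D(t)=\sum_j\min(\lambda_j,t).
$$
Since $\theta^\circ\to\theta$ in probability and $k=o(R)$, (3) gives, for each $s>0$,
$$
\frac{\mathsf R(sR^{-2m})}{R}\to\frac{mV}{\pi}s^{-1/(2m)},\qquad
R^{2m-1}\mathsf D(sR^{-2m})\to\frac{2m}{2m-1}\,\frac V\pi\,s^{1-1/(2m)}
$$
in probability.

If all $\lambda_j$ vanish, the codeword $f_{\theta^\circ}$ suffices and we set $t_\pm=0$. Otherwise let $t_\pm$ solve $\mathsf R(t_\pm)=R\pm R^{1-\eta/2}$. By monotonicity, in probability,
$$
R^{2m}t_\pm\to(mV/\pi)^{2m},\qquad R^{2m-1}\mathsf D(t_\pm)\to\Delta(\theta).\tag{12}
$$

*Converse.* Take $t=t_+$ and put $S=\sum_j\tau_j^2\,t/\max(\lambda_j,t)$. For every fixed $y\in\ell^2$,
$$
\mathbb E\exp\Big(\frac{S-|\tau-y|^2}{2t}\Big)\le e^{-\mathsf R(t)}.
$$
Indeed, a coordinate with $\lambda_j>t$ contributes the factor $\sqrt{t/\lambda_j}$. Any other coordinate contributes $\exp\big(y_j^2(\lambda_j-t)/(2t^2)\big)\le1$.

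Let $y$ range over the coordinate vectors of $f-f_{\theta^\circ}$ for $f\in\mathcal F_R$. Markov's inequality and a union bound give $\min_y|\tau-y|^2\ge S$ with probability at least $1-\exp(-R^{1-\eta/2})$. Given $\theta^\circ$, the variable $S$ has mean $\mathsf D(t)$ and variance at most $2t\mathsf D(t)$. Part 1 follows from (11) and (12).

*Achievability.* Take $t=t_-$. Couple $\tau$ with $\hat\tau$ so that $\hat\tau_j\sim\mathcal N(0,(\lambda_j-t)_+)$ and $\tau_j-\hat\tau_j\sim\mathcal N(0,\min(\lambda_j,t))$ are all independent. Then
$$
\hat\delta=\sum_{j:\,\lambda_j>t}\frac{\hat\tau_je_j}{\sqrt{\lambda_j}}
$$
is, given $\theta^\circ$, a dominated Gaussian on $\mathcal K_k$. Thus (5) applies to it as well, and
$$
\|f_{\theta^\circ+\delta}-f_{\theta^\circ+\hat\delta}\|_P^2=\mathsf D(t)+o_{\mathbb P}(R^{1-2m}).
$$
The information density $i(\delta;\hat\delta)$ has mean $\mathsf R(t)$ and variance $\sum_j(1-t/\lambda_j)_+\le2R$.

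We use the covering lemma [23]. For any set of good pairs and any $u>0$, the probability that none of $M$ independent copies of $\hat\delta$ is good for $\delta$ is at most
$$
\mathbb P\{(\delta,\hat\delta)\text{ is not good}\}+\mathbb P\{i(\delta;\hat\delta)>\log M-u\}+\exp(-e^u).
$$
Call a pair good when its squared error is at most $\mathsf D(t)+\varepsilon_RR^{1-2m}$, where $\varepsilon_R\to0$ slowly. Take $M=\lfloor e^{R-Ck\log R}\rfloor$ and $u=\sqrt R$. Since $k\log R+\sqrt R=o(R^{1-\eta/2})$, all three terms tend to zero.

For each retained value of $\theta^\circ$, fix a codebook at least as good as the random one. The union of the resulting networks $\theta^\circ+\hat\delta$ has at most $e^R$ members. By (12) and part 1, it satisfies part 2. ∎
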